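# Universality of the typical number of equilibria in random neural networks obeying Dale's law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random neural networks are expected to pass from a phase with few equilibria to a phase with exponentially many. Existing counts rely on Gaussian weights, which cannot respect the sign constraint of Dale's law. We study a typical network of $n$ excitatory and inhibitory neurons, with a smooth odd sigmoid that is strictly concave on the positive axis. The weights may be generated from any distribution that has a density of bounded variation and satisfies a logarithmic Sobolev inequality. This includes uniform weights, which can obey Dale's law exactly. Leaving aside equilibria in which all neurons fire at essentially the same rate, we prove that the complexity (the logarithm of the number of equilibria, divided by $n$) is self-averaging and asymptotically independent of the distribution. It tends to zero below the critical relaxation time and stays positive above it, with or without spectral outliers and network imbalance. We do not compute its value. Above the transition, a randomised algorithm with $O(n^3)$ operations finds a state within any fixed root-mean-square distance of exponentially many exact equilibria.

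## I. Introduction

Statistical models of brain connectivity are useful only if their predictions hold for an individual network and survive our ignorance of the synaptic weight distribution. One such prediction concerns the transition to chaos found by Sompolinsky, Crisanti and Sommers [1]. Wainrib and Touboul [2] argued that the number of equilibria becomes exponentially large at this transition.

Real neurons obey Dale's law: all outgoing weights of a neuron have the same sign. Rajan and Abbott [3] modelled this by two populations with different means and variances, which deforms the spectrum and can create outliers [4]. Ipsen and Peterson [5] combined the two lines of work and predicted a transition at $\tau_c=(\sigma_{\rm eff}\sqrt n)^{-1}$ from an approximate Kac–Rice formula. They expected that the outliers caused by dropping the zero-sum constraint would not move this transition. They suggested that the complexity might not depend on the weight distribution, and they noted that computing the actual equilibria of a large network was open.

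The *mean* number of equilibria of a single *Gaussian* population is now understood. Stubenrauch et al. [6] computed its growth rate and found a cubic onset, rather than the quadratic one of [2, 5]. Touboul [7] has proved this. Typical numbers have been studied by non-rigorous methods [8, 9], and rigorously for isotropic Gaussian models on the sphere [10, 11]. Universality of the mean number of critical points has been studied for the spherical $p$-spin model [12].

These results leave two gaps. A mean can be dominated by rare networks. Moreover, a Gaussian population gives a positive fraction of its synapses the wrong sign, and without Gaussianity the usual moment computations are not available.

Here we count the equilibria of typical networks with non-Gaussian weights. The main idea is that an exponentially large family of approximate equilibria can be made exact by redrawing a few rows of the connectivity matrix, at a small cost in entropy. Approximate equilibria are insensitive to the weight distribution, so exact equilibria inherit this property. To produce approximate equilibria we use a random walk guided by the curve shortening flow of the graph of the sigmoid. The walk follows ideas from spin glass optimisation due to Subag [13], Montanari [14], and Jekel, Sandhu and Shi [15]. Montanari and Subag [16] used related methods for Gaussian polynomial systems, where at bounded degree their exact solutions require more unknowns than equations.

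Section II gives the model, the results and a random matrix estimate. Section III treats approximate equilibria, and Section IV converts them into exact ones. Section V locates the transition. We close with the questions that remain.

## II. Dale's law and non-Gaussian weights

We use the model of [3, 5],
$$
\frac{dx_i}{dt}=-\frac{x_i}{\tau}+\sum_{j=1}^nJ_{ij}S(x_j),\qquad J=A\Sigma Q+uv^T,\qquad u=(1,\dots,1)^T. \tag{1}
$$
The first $\lfloor fn\rfloor$ neurons are excitatory and the rest inhibitory, with $0<f<1$. According to type, the diagonal matrix $\Sigma$ has entries $\sigma_E,\sigma_I>0$, and $v$ has entries $\mu_E>0>\mu_I$. We also allow $v=0$. The matrix $Q$ is either the identity $\mathbb I$ or the projection $P=\mathbb I-uu^T/n$, which imposes the zero-sum constraint. Balance is not assumed.

The sigmoid $S$ is odd and smooth with bounded derivatives. It satisfies $S'>0$, $S'(0)=1$, $S(\infty)=1$, and $S''<0$ on $(0,\infty)$. An example is $\tanh$. As $n\to\infty$ we hold fixed
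$$
g=\tau/\tau_c=\tau\sigma_{\rm eff}\sqrt n,\qquad \sigma_{\rm eff}^2=f\sigma_E^2+(1-f)\sigma_I^2 .
$$

The entries of $A$ are i.i.d. with mean zero and unit variance. Their distribution is *admissible* if it has a density of bounded variation and satisfies a logarithmic Sobolev inequality. Gaussian, truncated Gaussian and uniform distributions are admissible. Take uniform entries with $\mu_E>\sqrt3\,\sigma_E$ and $|\mu_I|>\sqrt3\,\sigma_I$. Then every synapse has the sign required by Dale's law, always if $Q=\mathbb I$ and with high probability if $Q=P$. Here and below, *with high probability* (w.h.p.) means with probability tending to one.

For vectors, $|\cdot|$ is the Euclidean norm and $\|\cdot\|=|\cdot|/\sqrt n$. An equilibrium is *non-uniform* if $|PS(x)|_\infty\ge1/n$, that is, if some firing rate differs from the mean rate by at least $1/n$. Let $N_{\rm eq}$ be the number of non-uniform equilibria. Let $\mathcal C_n$ be a median of $n^{-1}\log(1+N_{\rm eq})$ when $A$ is Gaussian and all other parameters are unchanged.

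**Theorem 1.** *For every $g>0$ and every admissible distribution,*
$$
\frac1n\log(1+N_{\rm eq})-\mathcal C_n\to0\quad\text{in probability}. \tag{2}
$$
*Moreover $\limsup\mathcal C_n<\infty$. If $g<1$ then $\mathcal C_n\to0$, and if $g>1$ then $\liminf\mathcal C_n>0$.*

Put $G=\tau\sqrt n\,\Sigma$, with diagonal entries $g_E,g_I$, and let $g_*$ be the larger of the two. The quantity $\|GS(x)\|^2$ measures the activity of a state. Let $Z$ be a standard Gaussian variable.

**Theorem 2.** *Let the distribution be admissible. Let $g>1$, $\varepsilon>0$, and let $q>0$ satisfy $g\,\mathbb E S'(\sqrt qZ)>1$. There are $c>0$ and a randomised algorithm which computes a state $\hat x$ from $A$ in $O(n^3)$ operations, such that w.h.p.*

- *$\big|\,\|GS(\hat x)\|^2-q\,\big|\le\varepsilon$, and*
- *at least $e^{cn}$ non-uniform equilibria satisfy $\|x-\hat x\|\le\varepsilon$.*

The condition on $q$ holds for all small $q$. An operation is an arithmetic step, a random draw (of an index, a Gaussian or a weight), or the evaluation of one of finitely many real functions that do not depend on $n$.

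### Notation and standard tools

Set
$$
X=A/\sqrt n,\qquad \hat v=\tau\sqrt n\,v,\qquad y(x)=GQS(x),\qquad \bar h(x)=\hat v^TS(x)/\sqrt n .
$$
Then $|y|_\infty\le2g_*$, and the equilibria are the zeros of
$$
F(x)=x-\tau JS(x)=x-Xy(x)-\bar h(x)u .
$$
The common input $\bar h$ is very sensitive to $x$, so we often treat it as a separate unknown and use
$$
H(x,h)=\big(x-hu-Xy(x),\ \bar h(x)-h\big)\in\mathbb R^{n+1}.
$$
If $v=0$, we always set $h=0$ and omit the last component. Positive constants $c,C$ do not depend on $n$ and may change from line to line.

We use three known facts about admissible entries.

- *Concentration* [17]. A $1$-Lipschitz function of $A$ deviates from its mean by more than $t$ with probability at most $2e^{-ct^2}$. Hence, for fixed $\gamma>0$, the matrix $X$ is w.h.p. within Frobenius distance $C\sqrt\gamma$ of any given set of probability at least $e^{-\gamma n}$.
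- *Bounded marginals* [18]. The orthogonal projection of the vector of entries onto any $d$-dimensional subspace has density at most $C^d$.
- *Lindeberg's bound* [19]. Changing the distribution changes $\mathbb E\phi(A)$ by at most $C\sum_{ij}\sup|\partial^3\phi/\partial A_{ij}^3|$.

### A uniform random matrix estimate

The states we examine depend on $X$, so we need estimates that hold for all Jacobians at once. Let $\log^{-100}n\le\eta\le1/2$, and let $\Lambda=\operatorname{diag}(\lambda_i)$ with $0\le\lambda_i\le1/\eta$. Define
$$
\Gamma=\eta\big[(\Lambda-X)^T(\Lambda-X)+\eta^2\big]^{-1}.
$$
Define $\omega\in[\eta,2]$ and $p\in\mathbb C^n$ by
$$
\frac1n\sum_i\frac1{\lambda_i^2+\omega^2}+\frac\eta\omega=1,\qquad p_i=\frac1{\lambda_i-\mathrm i\omega}. \tag{3}
$$
Primed quantities belong to a second matrix $\Lambda'$ with the same $\eta$.

**Lemma 1.** *With probability at least $1-e^{-cn}$, we have $\|X\|_{\rm op}\le3$ and the following hold for all such $\eta,\Lambda,\Lambda'$.*

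*(a) The resolvents satisfy*
$$
\frac1n\sum_i\Big|\Gamma_{ii}-\frac{\omega}{\lambda_i^2+\omega^2}\Big|\le n^{-1/4},\qquad \|p-p'\|^2\,\frac1n\operatorname{tr}\Gamma\Gamma'\le2 .
$$

*(b) Let $B$ be $\mathbb I-XD$ or its transpose, with $D$ diagonal and $0\le D\le g_*$. For each subspace $E$ there is a subspace $U$ with $\dim U\le\dim E+C\eta n$ such that $\operatorname{dist}(w,U)\le\operatorname{dist}(Bw,E)/\eta$ for all $w$.*

*(c) If $\phi$ has at most $n/10$ non-zero entries and $T$ is a set of at least $n/4$ indices, then $(X^T\phi)_T$ has distance at least $c_1|\phi|$ from the constant vectors, where $c_1>0$ is a constant.*

We call such a matrix $X$ *regular*. Equation (3) is the usual information-plus-noise equation [20], and the second bound in (a) is a variant of the two-resolvent estimates of [21].

*Proof.* The norm bound follows from [22] and concentration. For (a), let
$$
\mathcal L=\begin{pmatrix}0&\Lambda\\-\Lambda&0\end{pmatrix},\quad
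\mathcal X=\begin{pmatrix}0&X\\-X^T&0\end{pmatrix},\quad
\mathcal G=(\eta+\mathcal L-\mathcal X)^{-1},\quad K=\mathcal G\,\Pi\,\mathcal G'^T,
$$
where $\Pi=\operatorname{diag}(0,\mathbb I)$. Then $\|\mathcal G\|_{\rm op}\le1/\eta$, $\mathcal G_{22}=\Gamma$, $\operatorname{tr}\mathcal G_{11}=\operatorname{tr}\Gamma$ and $K_{22}=\Gamma\Gamma'$. Write
$$
\mathcal S[K]=\operatorname{diag}\big(n^{-1}\operatorname{tr}K_{22}\cdot\mathbb I,\ n^{-1}\operatorname{tr}K_{11}\cdot\mathbb I\big),
$$
and let $\approx$ denote equality up to $O(n^{-1/2}\eta^{-C})$. Normalised traces of $\mathcal G$ and $K$ against bounded matrices are $C\eta^{-3}/n$-Lipschitz in $A$. They may therefore be replaced by their means.

First let $A$ be Gaussian. For a fixed matrix $W$ we have $\mathbb E\,\mathcal XW\mathcal X=-\mathcal S[W]+O(\|W\|_{\rm op}/n)$. With $\bar\omega=\eta+\mathbb E\,n^{-1}\operatorname{tr}\Gamma$, integration by parts gives
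$$
(\bar\omega+\mathcal L)\,\mathbb E\mathcal G\approx\mathbb I,\qquad
(\bar\omega+\mathcal L)\,\mathbb EK\approx(\Pi+\mathcal S[\mathbb EK])\,\mathbb E\mathcal G'^T .
$$
Taking the trace of $\mathbb E\mathcal G$ shows that $\bar\omega$ solves (3) approximately. On $[\eta,2/\eta]$ the left side of (3) has derivative at most $-\eta^3/4$. Hence $\bar\omega\approx\omega$ and $\mathbb E\mathcal G\approx(\omega+\mathcal L)^{-1}$.

Put $k_l=\mathbb E\,n^{-1}\operatorname{tr}K_{ll}$ and
$$
a=\frac1n\sum_i\operatorname{Re}p_i\operatorname{Re}p_i',\qquad b=\frac1n\sum_i\operatorname{Im}p_i\operatorname{Im}p_i'\ge\eta^C .
$$
The second relation gives $(1-a)(1+k_1)\approx1+bk_2$ and $(1-a)k_2\approx b(1+k_1)$. Therefore
$$
k_2(1-a-b)(1-a+b)\approx b .
$$
Since $\|p\|,\|p'\|\le1$, we have $1-a-b\ge\|p-p'\|^2/2$, and so $1-a+b\ge2b$. Thus $k_2\|p-p'\|^2\le1+o(1)$.

The third derivatives of the normalised traces in an entry of $A$ are $O(\eta^{-5}n^{-5/2})$. Lindeberg's bound therefore extends the estimates of their means to all admissible distributions. A deviation of size $n^{-1/3}$ from the mean has probability at most $\exp(-c\eta^6n^{4/3})$. We take a union bound over grids of mesh $1/n$ for $\eta,\Lambda,\Lambda'$, and over the $2^n$ diagonal sign matrices against which $\Gamma$ is traced. All quantities are $\eta^{-C}$-Lipschitz in the parameters, so (a) follows.

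For (b), we may assume $\eta\le1/8$. Take $\Lambda=(D+\eta)^{-1}$. If $|(\mathbb I-XD)w|\le\eta|w|$, then $z=(D+\eta)w$ satisfies $|w|\le6|z|$ and $|(\Lambda-X)z|\le24\eta|z|$. By (a), $\operatorname{tr}\Gamma\le3n$, so $B$ has at most $C\eta n$ singular values below $\eta$. Composing $B$ with the projection onto $E^\perp$ adds at most $\dim E$ more. Let $U$ be spanned by the corresponding right singular vectors.

For (c), fix a unit vector $\phi$ and a set $T$. By bounded marginals, the distance is below $4c_1$ with probability at most $(Cc_1)^{n/4-1}$. A union over supports, sets $T$ and $c_1$-nets has at most $4^n(3/c_1)^{n/10}$ terms. It remains to take $c_1$ small. ∎

## III. Counting approximate equilibria

We call $(x,h)$ an *$\varepsilon$-equilibrium* if
$$
\|x-hu\|\le7g_*,\qquad|\hat v^TS(x)|\le\varepsilon n,\qquad\big\|\tanh\big(x-hu-Xy(x)\big)\big\|\le\varepsilon . \tag{4}
$$
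The function $\tanh$ only serves to truncate large errors. Let $\mathcal N(\varepsilon,\rho)$ be the largest number of $\varepsilon$-equilibria whose vectors $y(x)$ are $\rho$-separated in the norm $\|\cdot\|$. A volume bound gives $\mathcal N(\varepsilon,\rho)\le(C/\rho)^n$.

States with a large common input are saturated. Indeed, the first condition in (4) implies
$$
\|y(x)\mp GQu\|\to0\quad\text{as }h\to\pm\infty,\text{ uniformly in }n. \tag{5}
$$

We first show that there are not many more exact equilibria than approximate ones.

**Proposition 2.** *There is a constant $C$ such that, for all $s\ge0$, $\varepsilon>0$ and small $\rho>0$,*
$$
\mathbb P\big\{\mathcal N(\varepsilon,\rho)\le e^{sn}\ \text{ and }\ N_{\rm eq}>e^{(s+C\rho^{1/4})n}\big\}\to0 .
$$

*Proof. Step 1: a covering.* Suppose that $X$ is regular and $\mathcal N(\varepsilon,\rho)\le e^{sn}$. We claim that $\{|F|\le n^{-99}\}$ is covered by $e^{(s+C\rho^{1/4})n}$ Euclidean balls of radius $n^{-80}$.

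A point of this set with $|\bar h(x)|\le\varepsilon\sqrt n$ gives an $\varepsilon$-equilibrium, and (5) applies to the other points. So the vectors $y(x)$ lie in $e^{sn}+2$ balls of $\|\cdot\|$-radius $\rho$. We subdivide further by fixing $\bar h(x)$ and $u^TS(x)$ to accuracy $n^{-100}$, at a cost $n^C$. Each resulting cell has $\|\cdot\|$-diameter at most $C\rho$. Two of its points $x$ and $x+w$ satisfy
$$
\big|w-XG\big(S(x+w)-S(x)\big)\big|\le Cn^{-99}.
$$

Suppose $\|w\|\le r$, where $n^{-81}\le r\le C\rho$. At most $rn$ entries of $w$ exceed $\sqrt r$ in modulus. Linearising $S$ in the other entries shows that $(\mathbb I-XG\operatorname{diag}S'(x))w$ is within $\|\cdot\|$-distance $Cr^{3/2}+n^{-99}$ of the span of $\lfloor rn\rfloor$ columns of $X$.

Apply Lemma 1(b) with $\eta=\max(r^{1/4},\log^{-100}n)$. It places $w$ within $r/10$ of one of $\binom n{\lfloor rn\rfloor}$ subspaces of dimension at most $C\eta n$. So the part of the cell within distance $r$ of $x$ is covered by $e^{C\eta n}$ balls of radius $r/2$ centred in the cell. Halving $r$ a total of $O(\log n)$ times proves the claim.

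*Step 2: equilibria in a small ball.* A non-uniform equilibrium has $|y_j(x)|\ge c/n$ for some $j$. Fix $j$, and let $X'$ be $X$ with an independent vector $b\sim N(0,\zeta^2\mathbb I)$ added to column $j$, where $\zeta=n^{-101}$. Since the density has bounded variation, the laws of $X$ and $X'$ differ by $O(n^{-99})$ in total variation. Also $|b|\le n^{-100}$, except with probability $e^{-cn}$.

The equilibria of $X'$ with $y_j\neq0$ are the solutions of $\Psi(x)=b$, where $\Psi=F/y_j$ is defined from $X$. Let $U$ be the part of a Euclidean ball of radius $r=n^{-80}$ on which $|y_j|\ge c/n$ and $|\Psi|\le n^{-100}$. If $U$ is not empty, then $\|D^2\Psi\|\le n^4$ on the ball. Let $\Psi_0$ and $M$ be the value and derivative of $\Psi$ at the centre, let $s_i$ be the singular values of $M$, and let $\varphi$ be the density of $b$. At a point of $U$ with displacement $w$ from the centre,
$$
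|\det D\Psi|\le\prod_i(s_i+n^4r)\le C\prod_i\Big(s_i^2+\frac{\zeta^2}{r^2}\Big)^{1/2},\qquad
\varphi(\Psi)\le C\varphi(\Psi_0+Mw)\,e^{-|w|^2/2r^2}.
$$
The last expression has integral at most $C\prod_i(s_i^2+\zeta^2/r^2)^{-1/2}$. The area formula then gives
$$
\mathbb E_b\,\#\{x\in U:\Psi(x)=b\}=\int_U|\det D\Psi|\,\varphi(\Psi)\,dx\le C .
$$

If $X'$ satisfies the hypotheses of Step 1 and $|b|\le n^{-100}$, then $\{|\Psi|\le n^{-100}\}$ has a covering of the size given there. The existence of such a covering is a property of $X$ alone. Conditionally on such an $X$, Markov's inequality bounds the number of these solutions by $Cn^2$ times the size of the covering, except with probability $n^{-2}$. Summing over $j$ completes the proof. ∎

Next we show that the approximate count concentrates and is universal. In the following statements $n$ may be restricted to a subsequence.

**Proposition 3.** *Let $\varepsilon<1/2$. Suppose that $\mathbb P\{\mathcal N(\varepsilon,\rho)\ge e^{sn}\}\ge c_0>0$ for one admissible distribution. Then $\mathcal N(2\varepsilon,\rho^2)\ge e^{(s-3\rho)n}$ w.h.p. for every admissible distribution.*

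*Proof.* We measure the size of a set by its chance of meeting a random target. Take an independent Poisson process in $\mathbb R^n$ with on average $e^{-sn}$ points in a ball of $\|\cdot\|$-radius $\rho/2$. Let $\Omega$ be the union of the open balls of that radius around its points. Let $m_\Omega(X)$ be the infimum of $\|\tanh(x-hu-Xy(x))\|^2$ over pairs that satisfy the first two conditions in (4) and have $y(x)\in\Omega$. If there is no such pair, set $m_\Omega=1$.

The function $m_\Omega$ is $C/\sqrt n$-Lipschitz in $A$, so it concentrates. To compare its means, take a $t$-net of the allowed pairs $(x-hu,y)$, of size at most $(C/t)^{2n}$. Up to an error $Ct+C\beta^{-1}\log(C/t)$, the infimum equals
$$
-\frac1{\beta n}\log\sum_{\rm net}\exp\big(-\beta\,|\tanh(x-hu-Xy)|^2\big).
$$
The third derivatives of this function in an entry of $A$ are at most $C_\beta n^{-5/2}$. Apply Lindeberg's bound, then let $\beta\to\infty$ and $t\to0$. We find that $\mathbb Em_\Omega$ changes by $o(1)$ with the distribution, uniformly in $\Omega$.

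Under the first distribution, $m_\Omega\le\varepsilon^2$ has joint probability at least $c_0(1-e^{-1})$. By concentration, $\mathbb Em_\Omega\le\varepsilon^2+o(1)$ for a set of $\Omega$ of probability at least $c_0/4$. Under the second distribution, $X$ is therefore w.h.p. such that $\Omega$ contains the vector $y$ of a $2\varepsilon$-equilibrium with probability at least $c_0/8$.

On the other hand, these vectors are covered by $\mathcal N(2\varepsilon,\rho^2)$ balls of radius $\rho^2$. The same probability is thus at most $\mathcal N(2\varepsilon,\rho^2)(1+2\rho)^ne^{-sn}$. ∎

## IV. From approximate to exact equilibria

Newton's method cannot be applied directly to an approximate equilibrium, because the Jacobian may have many small singular values. Instead we set aside a few randomly chosen equations and solve all the others. We then redraw the rows that were set aside and keep the states that happen to fit them. Redrawing does not change the law of the network.

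In this section constants may depend on a fixed number $\rho>0$. For $R\subset\{1,\dots,n\}$, let $H_R$ be $H$ with the components in $R$ deleted. Derivatives of $H$ are taken in $x$.

**Lemma 4.** *Let $X$ be regular. Let $R$ be a uniformly random set of size $k=\kappa n$, where $\kappa\ge\log^{-20}n$ is smaller than a suitable constant. Suppose that $\|x\|\le2/\rho$ and $\|H(x,h)\|\le\kappa^{12}$. With probability at least $1-e^{-ck}$, there is $x'$ with*
$$
H_R(x',h)=0,\qquad|x'-x|_\infty\le\kappa^6,
$$
*such that $DH_R(x')$ has a right inverse of operator norm at most $2\kappa^{-5}$.*

*Proof.* Put $D=\operatorname{diag}S'(x)$. At least $99\%$ of its diagonal entries exceed a constant. Call a unit vector $(\phi,t)\in\mathbb R^{n+1}$ *bad* if
$$
DH(x)^T(\phi,t)=\phi-DQGX^T\phi+tD\hat v/\sqrt n \tag{6}
$$
has $\ell^1$ norm below $\kappa^5\sqrt n$. A bad vector has $|\phi|\ge c$, since otherwise the last term dominates. After removal of its $\lceil\kappa^2n\rceil$ largest entries, the vector (6) has Euclidean norm at most $\kappa^4$.

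There are few bad vectors. The vector $(\mathbb I-XGD)^T\phi$ is within $\kappa^4$ of the span of $Du$, $D\hat v$ and $\lceil\kappa^2n\rceil$ coordinate vectors. By Lemma 1(b) with $\eta=\kappa^2$, the bad $\phi$ are covered by $\exp(Cn\kappa^2\log(1/\kappa))$ balls of radius $\kappa$, which we may centre at bad $\phi$.

Bad vectors are also spread out: at least $n/10$ entries of $\phi$ exceed $c_2/\sqrt n$ in modulus, for a small constant $c_2$. Suppose not, and let $I$ be the set of such entries, so that $|\phi-\phi_I|\le c_2$. Choose a set $T$ of at least $n/4$ indices in the larger population, avoiding $I$, the removed entries and the small entries of $D$. By (6), $(X^T\phi_I)_T$ is within $C(c_2+\kappa^4)$ of a constant vector. This contradicts Lemma 1(c).

By Chernoff's bound, each centre satisfies $|\phi_R|\ge c_2\sqrt{\kappa/20}>\kappa$, except with probability $e^{-ck}$. After a union bound, no bad $\phi$ vanishes on $R$. By duality, every vector $r$ then has a preimage $w$ under $DH_R(x)$ with $|w|_\infty\le\kappa^{-5}\|r\|$.

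Finally, we have $\|(DH(x')-DH(x))w\|\le C|x'-x|_\infty|w|_\infty$. We repeatedly subtract the preimage of the current residual. Inside the cube of radius $\kappa^6$ about $x$, each step at least halves the residual, so the total displacement is at most $2\kappa^7$. This gives $x'$. The same iteration applied to the linear map $DH_R(x')$ gives the bound on its right inverse. ∎

The next lemma says that a fresh row fits a substantial part of any large separated family. The proof combines a Fourier estimate, of the kind used for projection theorems [23], with Cartan's estimate for analytic functions.

**Lemma 5.** *Fix $B\ge1$. Consider a finite family of at least $e^{\sqrt n}$ pairs $(y,b)\in\mathbb R^n\times[-B,B]$ with $|y|_\infty\le2g_*$. Suppose that the vectors $y$ are $\rho/2$-separated and satisfy $y_*^Ty\ge\rho n/2$ for a common vector $y_*$ with $|y_*|_\infty\le1$. Let $a\in\mathbb R^n$ have i.i.d. admissible entries, and let $e^{-n^{1/4}}\le\varepsilon\le1$. Let $\pi$ be the fraction of pairs with $|a^Ty/\sqrt n-b|\le\varepsilon$, and put $Y=\log_+(\varepsilon/\pi)$. For large $n$,*
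$$
\mathbb P\{Y>\log^6n\}\le n^{-2},\qquad\mathbb E\min(Y,\log^6n)\le CB^2(1+\log B)^5,
$$
*where $C$ does not depend on $B$.*

*Proof.* Write $V=a^Ty/\sqrt n-b$, and let $\langle\cdot\rangle$ be the average over the family. With $\chi(t)=(1-|t|)_+$, put
$$
\psi(a)=\langle\varepsilon^{-1}\chi(V/\varepsilon)\rangle=\int\hat\chi(\varepsilon\xi)\,\langle e^{\mathrm i\xi V}\rangle\,d\xi .
$$
Here $0\le\hat\chi\le1$ and $\int\hat\chi=1$. Since $\psi\le\pi/\varepsilon$, it suffices to bound $\psi$ from below.

An admissible characteristic function has modulus at most $e^{-c\min(t^2,1)}$. Two separated vectors differ by at least $\rho/4$ in at least $cn$ entries. Hence
$$
\mathbb E\,|\langle e^{\mathrm i\xi V}\rangle|^2\le e^{-\sqrt n}+e^{-c\min(\xi^2,n)}.
$$
Let $C+\log B\le T\le3\log n$, and let $\psi_T$ be the integral restricted to $|\xi|\le BT^3$. Then
$$
\mathbb E|\psi(a)-\psi_T(a)|\le Ce^{-cB^2T^6}, \tag{7}
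$$
and the same bound holds after any deterministic shift of $a$.

We study $\psi_T$ along a line with direction $d$. We require that the speeds $d^Ty/\sqrt n$ are at most $C$ in modulus, and at least $c$ in modulus for a fraction $c$ of the family. This holds for $d=y_*/|y_*|$. By averaging over coordinates, it also holds when $d$ is $\sqrt n$ times a suitable coordinate vector.

Except with probability $Ce^{-T}$, half of that fraction satisfies $|V|\le B+c'T$, for any fixed $c'>0$. For small $c'$ these values of $V$ cross $[-\varepsilon,\varepsilon]$ as $a$ moves along $a+td$, $|t|\le BT$. Thus $\int_{-BT}^{BT}\psi(a+td)\,dt\ge c$. By (7), except with probability $Ce^{-T}$,
$$
\max_{|t|\le BT}|\psi_T(a+td)|\ge\frac c{BT}. \tag{8}
$$

Cartan's estimate [24, Ch. I, Theorem 11] implies the following. Suppose an analytic function is bounded by $M$ on $|t|\le12r$ and has modulus at least $m$ somewhere on $[-r,r]$. Then, for $0<\lambda<1$, its modulus is at least $m(m/M)^{C\log(2/\lambda)}$ on $[-r,r]$ outside a set of length $\lambda r$.

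Write $a=a^\perp+t_0d$ with $a^\perp\perp d$. We have $|t_0|\le T$ except with probability $Ce^{-T}$. The function $t\mapsto\psi_T(a^\perp+td)$ is entire and bounded by $e^{CB^2T^4}$ on $|t|\le24BT$. Whenever its modulus reaches $c/(BT)$ on $[-2BT,2BT]$, it therefore exceeds
$$
\alpha=e^{-CB^2T^5}
$$
on that interval, outside a set of length $e^{-T}$ that depends only on $a^\perp$.

For the coordinate direction, $t_0$ is independent of $a^\perp$ and has density at most $C\sqrt n$. So (8) gives $\mathbb P\{|\psi_T(a)|\le\alpha\}\le C\sqrt n\,e^{-T}$. Taking $T=3\log n$ and using (7) proves the first claim.

For Gaussian $a$ we may instead use $d=y_*/|y_*|$, and the probability is then at most $Ce^{-T}$. Apply Lindeberg's bound to a smooth cutoff of $\psi_T/\alpha$. For every admissible distribution we obtain
$$
\mathbb P\{|\psi_T(a)|\le\alpha/2\}\le Ce^{-T}+e^{CB^2T^5}n^{-1/2}.
$$
With (7), this gives $\mathbb P\{Y>CB^2T^5\}\le Ce^{-T}$ for $C+\log B\le T\le\log^{1/6}n$. Integrating this tail proves the second claim, because $e^{-\log^{1/6}n}\log^6n\to0$. ∎

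We now alternate the two lemmas.

**Proposition 6.** *Let $\delta>0$ be small in terms of $\rho$. Suppose that w.h.p. there is a finite family of at least $e^{2\sqrt\delta n}$ pairs $(x,h)$, with $\rho$-separated vectors $y(x)$, such that*
$$
\|x\|,|h|\le1/\rho,\qquad|x|_\infty\le\delta^{-100},\qquad\|H(x,h)\|\le\delta^{13},\qquad y_*^Ty(x)\ge\rho n \tag{9}
$$
*for a common $y_*$ with $|y_*|_\infty\le1$. The family and $y_*$ may depend on $X$ and on auxiliary randomness.*

*There is an independent random set of rows, whose law depends only on $n$ and $\delta$, with the following property. Let $X'$ be obtained by redrawing these rows. Then w.h.p. a fraction at least $e^{-\sqrt\delta n}$ of the states $x$ lie within $\|\cdot\|$-distance $\delta$ of distinct non-uniform equilibria of $X'$.*

*Proof.* First reset $(x_1,x_2,x_3)=(-1,0,1)$ in every state. This changes $\|H\|$ by $o(1)$.

Let $k_l=\lceil2^{-l}\delta n\rceil$ and $\kappa_l=k_l/n$ for $0\le l\le L$, where $L$ is the first index with $k_L\le n/\log^{10}n$. In stage $l$ we redraw the rows in an independent uniform set $R$ of size $k_l$. The matrix after each stage has the law of $X$, so w.h.p. all these matrices are regular.

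*Stages $l<L$.* At the start of the stage, all members satisfy $\|H\|\le\kappa_l^{12}$ for the current matrix. We perform three steps.

1. Choose $R$. Keep the members for which the conclusion of Lemma 4 holds and $\sum_{i\in R}(x_i-h)^2\le Ck_l$, and replace each $x$ by $x'$. By Chebyshev's and Markov's inequalities, at least half remain, except with probability $O_\delta(1/k_l)$.
2. Keep the members with the most frequent value of the list $B_i=1+\lfloor|x_i-h|\rfloor$, $i\in R$. This costs a factor at most $(2\delta^{-100})^{k_l}$, and $\sum_{i\in R} B_i^2\le Ck_l$.
3. Redraw the rows in $R$ one at a time. After row $i$, keep the members with $|H_i|\le\kappa_{l+1}^{12}$. Lemma 5 applies with $b=x_i-h$ and $B=B_i$.

The survivors satisfy $\|H\|\le\kappa_{l+1}^{12}$, as the next stage requires. Over all stages each coordinate moves by less than $\delta^2$, so the geometric hypotheses of both lemmas persist.

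*The last stage.* Perform steps 1 and 2. Now $h=\bar h(x)$, and $F_i(x)=0$ for $i\notin R$. By Lemma 4, the corresponding rows of $DF(x)$ have a right inverse of norm at most $n$. Also, w.h.p. $R$ avoids $\{1,2,3\}$.

We perform step 3 with tolerance $\varepsilon=e^{-\log^9n}$, in batches. When $r$ rows remain, the next batch has $m=\lceil r/2\rceil$ rows. For a given member, let $K$ be the $r$-dimensional kernel of the rows of $DF(x)$ already fixed. Call the member *degenerate* if the new rows of $DF(x)$, restricted to $K$, have a singular value below $\vartheta=e^{-\log^7n}$. We discard degenerate members after each batch.

To see that few are discarded, put $D=\operatorname{diag}S'(x)$. We claim that
$$
\operatorname{dist}\big(GQDw,\ \mathbb R\,y(x)\big)\ge c_\delta|w|/n\qquad(w\in K). \tag{10}
$$
Write $Dw=aS(x)+bu+z$, with $b=0$ if $Q=\mathbb I$. For $i\le3$ we have $w_i=(\tau JDw)_i$ and $x_i=(\tau JS(x))_i$. If $Q=P$ we also have $Ju=(v^Tu)u$. Hence
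$$
a\big(S(x_i)-x_iS'(x_i)\big)+b-b\,\tau(v^Tu)\,S'(x_i)=O(\sqrt n\,|z|),\qquad i=1,2,3 .
$$
By oddness and strict concavity, the vectors $(S(t)-tS'(t),\,1,\,S'(t))$ at $t=-1,0,1$ are linearly independent, and they remain so at nearby points. Therefore $|a|+|b|\le C\sqrt n|z|$, and so $c_\delta|w|\le|Dw|\le Cn|z|$. This proves (10).

Let $X_*$ be the $m$ new rows, and fix a unit vector $\phi\in\mathbb R^m$. By (10), the bound $\|y\|\ge\rho/2$ and bounded marginals, the pair $(X_*y,\ \phi^TX_*GQD|_K)\in\mathbb R^{m+r}$ has density at most $n^{Cm}$. The unit sphere in $\mathbb R^m$ has a $(\vartheta/n)$-net of size $2m(3n/\vartheta)^{m-1}$. So the probability that $\|X_*\|_{\rm op}\le3$ and the member survives but is degenerate is at most
$$
n^{Cm}\varepsilon^m\vartheta^{\,r-m+1}\le(n^C\varepsilon\vartheta)^m .
$$
By Lemma 5, the surviving fraction is at least $(\varepsilon e^{-\log^6n})^m$, except with probability $mn^{-2}$. Markov's inequality shows that w.h.p., in every batch, fewer than half of the survivors are degenerate.

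Each batch multiplies the norm of the right inverse by at most $Cn/\vartheta$, and there are $O(\log n)$ batches. At the end,
$$
\|DF(x)^{-1}\|_{\rm op}\le e^{C\log^8n},\qquad|F(x)|\le\sqrt n\,e^{-\log^9n}.
$$
Since $DF$ is $C\sqrt n$-Lipschitz, Newton's method converges to an exact equilibrium at Euclidean distance $o(1)$ from $x$. These equilibria are distinct by separation. They are non-uniform because of their first three coordinates.

*The total loss.* We stop the procedure if fewer than $e^{\sqrt n}$ members remain. Until then, w.h.p. every variable $Y$ from Lemma 5 is at most $\log^6n$. By Azuma's inequality for the truncated variables, the logarithm of the size of the family decreases by at most
$$
\sum_{l\le L}Ck_l\Big(\log^5\frac1\delta+\log\frac1{\kappa_l}\Big)+k_L\log^9n+o(n)\le Cn\,\delta\log^5\frac1\delta<\sqrt\delta\,n .
$$
In particular, w.h.p. the procedure is never stopped. ∎

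The extra conditions in (9) can be arranged at a small cost.

**Corollary 7.** *Given $\rho,\gamma>0$, the following holds for all small $\varepsilon$ and all $s>\gamma$. If $\mathcal N(\varepsilon,\rho)\ge e^{sn}$ w.h.p., then $N_{\rm eq}\ge e^{(s-\gamma)n}$ w.h.p.*

*Proof.* By separation and (5), after discarding at most three members we have $\|y\|\ge\rho/2$ and $|h|,\|x\|\le C$. Each member has at most $C\varepsilon^2n$ indices at which $|x_i|>1/\varepsilon$ or $|H_i|>1$. There are at most $e^{\varepsilon n}$ index sets of size $\lceil C\varepsilon^2n\rceil$. Hence there is a deterministic set $T$ of this size which, with probability at least $e^{-\varepsilon n}/2$, contains these indices for a fraction $e^{-\varepsilon n}$ of the members.

For those members set $x_i=0$ on $T$, and redraw the rows in $T$. By Markov's inequality, with probability at least $1/2$, half of them now satisfy $\|H\|\le C\varepsilon$. By concentration, $X$ is w.h.p. within Frobenius distance $C\sqrt\varepsilon$ of a matrix with such a family. Thus w.h.p. $X$ has $e^{(s-2\varepsilon)n}$ pairs that are $\rho/2$-separated and satisfy
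$$
\|H\|\le C\sqrt\varepsilon,\qquad|x|_\infty\le1/\varepsilon,\qquad\|y\|\ge\rho/4 .
$$

To find $y_*$, split the indices into $\lceil4/\gamma\rceil$ blocks of size at most $\gamma n/2$. Each member has a block on which $\sum|y_i|\ge c\gamma n$. Keep the members with the most frequent choice of block and of signs of $y$ on that block. Let $y_*$ be this sign pattern, extended by zero. The cost is a factor at most $\lceil4/\gamma\rceil2^{\gamma n/2}$.

Proposition 6 now applies with $\delta=\varepsilon^{1/30}$, and with $\rho$ replaced by a constant depending on $\rho$ and $\gamma$. Since $X'$ has the law of $X$, the claim follows. ∎

*Proof of (2).* Proposition 2 and the volume bound give $\limsup\mathcal C_n<\infty$. Now apply Proposition 2, Proposition 3 and Corollary 7 in turn, choosing first $\rho$ and then $\varepsilon$ small. We obtain the following for $s>\gamma>0$, along any subsequence. If $N_{\rm eq}\ge e^{sn}$ has probability bounded below for one admissible distribution, then $N_{\rm eq}\ge e^{(s-\gamma)n}$ w.h.p. for all of them.

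Pass to a subsequence along which $\mathcal C_n$ converges. Starting from the Gaussian distribution gives the lower bound in (2), which is trivial if the limit is zero. If the upper bound failed, the Gaussian complexity would w.h.p. exceed its own median by a constant along a further subsequence. This is impossible. ∎

## V. Location of the transition

### The simple phase

Let $g<1$ and let $A$ be Gaussian. When $\|X\|_{\rm op}\le3$, all non-uniform equilibria lie in
$$
U=\{x:\ |y(x)|\ge c/n,\ \ |x-\bar h(x)u|\le3|y(x)|\}.
$$
By the Kac–Rice formula [25, Theorem 6.2 and Proposition 6.5], the mean number of equilibria in $U$ is
$$
\int_U\varphi_{\|y(x)\|}\big(x-\bar h(x)u\big)\ \mathbb E\big\{|\det DF(x)|\ \big|\ F(x)=0\big\}\,dx,
$$
where $\varphi_\sigma$ is the density of $N(0,\sigma^2\mathbb I)$. Rounding $\|y\|$ and $\bar h$ to multiples of $n^{-10}$ changes the first factor by a bounded ratio. That factor is therefore dominated by a sum of $n^C$ probability densities, and its integral is at most $n^C$.

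Conditionally on $F(x)=0$, the Jacobian is a perturbation of rank at most three of $M=\mathbb I-\tilde XG\operatorname{diag}S'(x)$, where $\tilde X$ is an unconditioned copy of $X$. Its norm is at most $C\sqrt n(1+\|\tilde X\|_{\rm op})$. By interlacing,
$$
|\det DF|\le\|DF\|_{\rm op}^3\ e_{n-3}(M^TM)^{1/2},
$$
where $e_k$ is the $k$-th elementary symmetric function of the eigenvalues.

Take another independent copy $X''$ and fix $t>0$ with $g^2+t^2<1$. Expanding in minors in two ways, as in [7], gives
$$
\mathbb E\sum_kk!\Big(\frac{t^2}n\Big)^ke_{n-k}(M^TM)=\mathbb E\det(M+tX'')^2\le\sum_k\frac{k!}{n^k}\,e_k(G^2+t^2)\le\sum_k\big(g^2+t^2+o(1)\big)^k\le C .
$$
So $\mathbb Ee_{n-3}(M^TM)\le Cn^3$, and the Kac–Rice integral is at most $n^C$ by the Cauchy–Schwarz inequality. Hence $\mathcal C_n\to0$.

### The complex phase

Fix $g>1$ and $q$ as in Theorem 2. We walk away from the origin along directions that the Jacobian nearly annihilates. Such steps preserve the equilibrium equations to first order. The second-order error is cancelled by letting the sigmoid depend on a time $t\in[0,q]$. For each type $\alpha\in\{E,I\}$ we solve
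$$
\partial_t\Phi+\frac{\Phi''}{2\,(1+\theta(t)\Phi'^2)}=0,\qquad\Phi(q,x)=g_\alpha S(x), \tag{11}
$$
where primes denote derivatives in $x$. For constant $\theta$, this is the curve shortening flow of the graph of $\sqrt\theta\,\Phi$, run in the direction of decreasing $t$.

Let $M$ be a large integer, and put $\eta=q/M$, $t_j=j\eta$, $\theta_j=\theta(t_j)$ and $d_j(x)=\Phi'(t_j,x)+\eta$. A single neuron will be described by the Markov chain
$$
\xi_0=0,\qquad\xi_{j+1}=\xi_j+\Big(\frac{\eta}{1+\theta_jd_j(\xi_j)^2}\Big)^{1/2}Z_j .
$$
The $Z_j$ are independent standard Gaussians, and the type is $E$ with probability $f$. From now on $c$ and $C$ do not depend on $M$.

**Lemma 8.** *There is $\nu\in(0,1/2)$ such that, for large $M$, one can choose $\theta:[0,q]\to[c,2]$ with*
$$
\mathbb E\,\frac{d_j(\xi_j)^2}{1+\theta_jd_j(\xi_j)^2}+\frac\eta{\sqrt{\theta_j}}=1\qquad(0\le j\le M). \tag{12}
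$$
*For this choice, $\Phi$ is odd in $x$, $0\le\Phi'\le g_*$, and $|\Phi''(t,x)-g_\alpha S''(x)|\le C(q-t)^\nu$. Moreover*
$$
\mathbb E\Big(g_\alpha S(\xi_M)-\sum_{j<M}d_j(\xi_j)(\xi_{j+1}-\xi_j)\Big)^2\le C\eta^{2\nu}. \tag{13}
$$

*Proof.* Let $\theta$ interpolate linearly between values $\theta_j\in[0,2]$ that satisfy $|\theta_j-\theta_l|\le L|t_j-t_l|^\nu$. The constants $\nu$ and $L$ are fixed below. With $a=(1+\theta\Phi'^2)^{-1}$, the slope solves $\partial_t\Phi'+\tfrac12(a\Phi'')'=0$. The maximum principle gives $0\le\Phi'\le g_\alpha$, so the problem is uniformly parabolic.

We use three standard facts from [26, Theorems V.8.1, III.10.1 and IV.5.1].

- There is a unique bounded classical solution.
- By the De Giorgi–Nash estimate, $\Phi'$ is Hölder continuous with exponents $\nu$ in $t$ and $2\nu$ in $x$. The exponent and the constant do not depend on $\theta$ or $L$.
- By Schauder's estimate, applied first to $\Phi$ and then to $\Phi'$, both functions are bounded in $C^{1+\nu,\,2+2\nu}$ in terms of $L$.

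Uniqueness shows that $\Phi$ is odd and, together with compactness, that it depends continuously on $\theta$.

The function $U(t,x)=g_\alpha\mathbb ES(x+\sqrt{q-t}\,Z)$ is odd, and concave for $x\ge0$. There it satisfies $\partial_tU+\tfrac12aU''=\tfrac12(a-1)U''\ge0$. By comparison, $\Phi\ge U$ for $x\ge0$, and hence
$$
\Phi'(0,0)\ge g_\alpha\mathbb ES'(\sqrt qZ).
$$
By Taylor's formula, the conditional mean increment of $\Phi'(t_j,\xi_j)$ is $\eta\,\theta a^2\Phi'\Phi''^2+O_L(\eta^{1+\nu})$. The main term is non-negative. Jensen's inequality and the assumption on $q$ now give $\mathbb Ed_j(\xi_j)^2\ge1+c$ for all $j$, once $M$ is large.

Holding the law of $d_j(\xi_j)$ fixed, equation (12) therefore has a unique root $\tilde\theta_j$, which lies in $[c,2]$. The derivative of its left side in the unknown is at most $-c$. Consequently
$$
|\tilde\theta_j-\tilde\theta_l|\le C\,\mathbb E|d_j(\xi_j)-d_l(\xi_l)|\le C'|t_j-t_l|^\nu,
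$$
where $C'$ does not depend on $L$. Choose $L=C'$. Brouwer's theorem gives a fixed point of $(\theta_j)\mapsto(\tilde\theta_j)$, which proves (12).

Finally, by (11) and Taylor's formula, the increment of $\Phi(t_j,\xi_j)$ is the sum of $d_j(\xi_j)(\xi_{j+1}-\xi_j)$, a martingale difference of $L^2$ norm $O(\eta)$, and a remainder of $L^2$ norm $O(\eta^{1+\nu})$. Summing from $\Phi(0,0)=0$ gives (13). ∎

*The walk.* Start at $x^0=0$. Given $x^j$, put $\Lambda_j=\operatorname{diag}(1/d_j(x_i^j))$, using the type of neuron $i$, and let $\Gamma_j$ be the corresponding matrix from Lemma 1. Draw
$$
z^j\sim N(0,\Delta_j),\qquad\Delta_j=\eta\,\Gamma_j/\sqrt{\theta_j},\qquad\text{and set}\qquad x^{j+1}=x^j+\Lambda_jz^j. \tag{14}
$$
Each of the $M$ steps takes $O(n^3)$ operations.

Let $X$ be regular, and let $n\to\infty$ with $M$ fixed. The empirical law of the types and paths $(x_i^0,\dots,x_i^M)$ converges in probability to the law of the chain, together with second moments. We see this by induction. Convergence up to step $j$, with (3) and (12), gives $\omega\to\sqrt{\theta_j}$. By Lemma 1(a), the conditional variances of the next increments then agree with those of the chain, up to an average error $o(1)$. The covariance has bounded norm, so the Gaussian Poincaré inequality shows that empirical averages concentrate about their conditional means.

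We have
$$
x^M-X\sum_jz^j=\sum_j(\Lambda_j-X)z^j .
$$
The terms on the right are conditionally centred Gaussians with covariance at most $C\eta^2\mathbb I$. Their sum therefore has squared $\|\cdot\|$-norm at most $C\eta$ w.h.p. By (13), $\|GS(x^M)-\sum_jz^j\|\le C\eta^\nu$ w.h.p. The chain is symmetric, so $u^TS(x^M)$ and $\hat v^TS(x^M)$ are $o(n)$. Using (12) for the norm of $\sum_jz^j$, we conclude that w.h.p.
$$
\|H(x^M,0)\|+\Big\|y(x^M)-\sum_jz^j\Big\|+\big|\,\|GS(x^M)\|^2-q\,\big|\le C\eta^\nu . \tag{15}
$$

To apply Proposition 6 we need many separated endpoints. They exist because the curvature of $S$ makes the available directions change quickly along the walk.

*Decorrelation.* Fix a small $s>0$, independent of $M$, and let $j_0$ be the first index with $t_{j_0}\ge q-s$. We claim that w.h.p.
$$
\frac1n\operatorname{tr}\Delta_j\Delta_l\le\frac{C\eta}{1+|j-l|}\qquad(j_0\le l\le j<M). \tag{16}
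$$
For $j=l$ this follows from $\|\Gamma_j\|_{\rm op}\le1/\eta$ and $\operatorname{tr}\Gamma_j\le3n$.

Let $l<j$, and let $\xi_j,\xi_j'$ be independent continuations of the chain from time $l$. The entries of the vector $p^j$ in (3) are bi-Lipschitz functions of $d_j$. Bounding a mean square by a conditional variance gives
$$
\lim_{n\to\infty}\|p^j-p^l\|^2\ge c\,\mathbb E\big(d_j(\xi_j)-d_j(\xi_j')\big)^2 .
$$
Over a time $t$, an increment of the chain has variance at least $ct$ and fourth moment at most $Ct^2$. By the Paley–Zygmund inequality, there are constants $0<a_1<a_2$ such that, with probability at least $c$,
$$
a_1\le|\xi_l|\le a_2\qquad\text{and}\qquad|\xi_j-\xi_j'|\ge c\sqrt{t_j-t_l}.
$$
Except with probability $Cs$, both continuations end within $a_1/2$ of $\xi_l$. For small $s$, Lemma 8 and strict concavity give $|\Phi''|\ge c$ in this region. So the limit is at least $c(t_j-t_l)$, and Lemma 1(a) proves (16).

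*Many endpoints.* Put $V_j=\sum_{l=j_0}^j\Delta_l$, $K=\log^2M$ and $B_j=K(K+V_j)^{-1}$. The matrix $B_j$ is known before $z^j$ is drawn. We compare
$$
W=\sum_{j=j_0}^{M-1}z^j\qquad\text{with}\qquad W'=\sum_{j=j_0}^{M-1}B_jz^j,
$$
conditionally on the walk up to $x^{j_0}$. The resolvent identity gives
$$
B_j\Delta_jB_j\preceq K^2\big[(K+V_{j-1})^{-1}-(K+V_j)^{-1}\big].
$$
The conditional covariances of the increments of $W'$ thus sum to at most $K\mathbb I$. For every fixed vector $w$, the exponential martingale bound gives
$$
\mathbb P\{w^TW'\ge|w|^2/2\}\le e^{-|w|^2/8K}. \tag{17}
$$
Also $(\mathbb I-B_j)^2\preceq V_j/K$, and $\|V_j\|_{\rm op}\le CM$ always. By (16), for all but a vanishing fraction of pasts,
$$
\mathbb E\|W-W'\|^2\le\frac{\mathbb E\operatorname{tr}V_{M-1}^2}{Kn}\le\frac C{\log M}.
$$

Put $\delta=\eta^{\nu/14}$. Call a continuation *good* if it satisfies (15), if
$$
s/2\le\|W\|^2\le2s,\qquad\|W-W'\|\le\sqrt s/10,\qquad\|x^M-x^{j_0}\|\le2\sqrt s,
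$$
and if truncating the entries of $x^M$ at $\pm\delta^{-100}$ changes it by at most $\delta^{14}$ in the norm $\|\cdot\|$. The last condition holds w.h.p. because $\mathbb E\xi_M^4\le C$. For large $M$, the past is w.h.p. such that a continuation is good with probability at least $1/2$.

Let $w$ be the value of $W$ for a good continuation. Any good continuation with $\|W-w\|\le\sqrt s/10$ belongs to the event in (17), which has probability at most $e^{-sn/16K}$. A maximal $\sqrt s/10$-separated set of good values therefore has at least
$$
\tfrac12\exp\Big(\frac{sn}{16\log^2M}\Big) \tag{18}
$$
elements.

*Proof of Theorem 2.* Consider the truncated endpoints counted in (18), with $h=0$. By (15), their vectors $y$ are $\sqrt s/20$-separated. These vectors lie within $C\sqrt s$ of one another and have squared norm close to $q$, so a multiple of one of them serves as $y_*$. Thus (9) holds for large $M$, with $\rho$ depending on $s$ but not on $M$.

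The loss $\sqrt\delta$ in Proposition 6 is a negative power of $M$, whereas the exponent in (18) decays only like $\log^{-2}M$. For a large fixed $M$, the matrix $X'$ therefore has w.h.p. $e^{c'n}$ non-uniform equilibria within distance $5\sqrt s$ of $x^M$, for some $c'>0$.

The pair $(X,X')$ is exchangeable. The algorithm treats its input as $X'$, produces $X$ by redrawing the random set of rows from Proposition 6, runs (14) with $X$, and returns $\hat x=x^M$. Choosing $s$ small and then $M$ large proves Theorem 2. ∎

Applied to Gaussian weights, Theorem 2 gives $\liminf\mathcal C_n>0$ for $g>1$. This completes the proof of Theorem 1.

## VI. Discussion and Outlook

Ipsen and Peterson [5] distinguished universality with respect to the network structure from universality with respect to the weight distribution at fixed structure. Theorem 1 proves the second kind for admissible distributions, and for the typical number of non-uniform equilibria rather than the mean. Any result on the typical complexity of the Gaussian model (1) therefore transfers to networks in which every synapse has the correct sign.

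The transition lies at $\tau_c$ whether or not the zero-sum constraint is imposed, as was expected in [5]. The same holds for imbalanced networks. An excess of excitation destabilises the origin long before $\tau_c$, but it does not bring forward the exponential growth in the number of equilibria.

Several questions remain. We have not shown that $\mathcal C_n$ converges for $g\ge1$, that it agrees with the growth rate of the mean, or that its value is independent of $v$ and $Q$. The proof needs a density, so discrete weights and networks with absent synapses are not covered. The algorithm reaches any fixed root-mean-square accuracy, but it does not isolate one equilibrium to machine precision. Finally, our results do not say whether trajectories pass near these equilibria, which is the step needed to connect the count with seizure-like dynamics.
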